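# A worst-case error floor for Gaussian mixture approximations of the conditional mean estimator of one-cluster channels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gaussian mixture model (GMM) channel estimator is known to approximate the conditional mean estimator on every bounded set of observations. We show that the approximation cannot in general be made uniform over all observations. For a uniform linear array with $N\ge6$ antennas and one narrow cluster of uniformly distributed spatial frequency, the least worst-case relative deviation is the same positive number for every number $K$ of components. A single Gaussian attains it. To beat this floor by a fixed margin on a ball of radius $r$ noise standard deviations, the required $K$ lies between constant multiples of $r/\log r$ and $r$. For one Laplacian cluster with $2^\circ$ spread, a signal-to-noise ratio (SNR) between 10 and 40 dB, and sufficiently many antennas, the floor lies between $0.49$ and $0.5$. The lower bounds allow arbitrary weights, means and covariances. They concern the distance between the estimators, not their mean square errors.

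***Index Terms*:** conditional mean channel estimation, Gaussian mixture models, uniform approximation, lower bounds, spatial channel model

## 1. INTRODUCTION

The conditional mean of a wireless channel is rarely available in closed form. Koller, Fesl, Turan and Utschick [1] replace the channel density by a GMM, whose conditional mean is explicit. They show that one sequence of GMMs yields convergence to the optimal estimator at every observation. Their journal version [2, Theorem 2] obtains uniform convergence on each ball, without a rate, and notes that observations outside the ball may need more components.

This paper asks whether one GMM can serve all observations, and how its size must grow with the ball otherwise. The obstruction we find is geometric. For strong observations, the optimal estimator switches abruptly where two angles of arrival explain the data equally well. A GMM estimator can switch only along finitely many quadrics, and the set of ties is not of this form. Measuring how much of that set one quadric can follow gives bounds that are sharp up to a logarithm for a narrow cluster.

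Related results on Gaussian mixtures concern divergences between densities [3, 4] or regret averaged over the observation [5]. Our upper bounds use the gridded estimator of [6]. Competing periodogram peaks are familiar from frequency estimation [7]. Comparing a log-sum-exp with a maximum [8] and counting the pieces needed to follow a curved set [9] are also established ideas. We know of no earlier error floor for the GMM estimator that is independent of $K$, and of no lower bound on $K$ in terms of the radius in [2].

## 2. SIGNAL MODEL AND ESTIMATORS

The base station observes $y=h+n\in\mathbb C^N$ with independent noise $n\sim\mathcal N_{\mathbb C}(0,\sigma^2I)$. Given a random parameter $\delta$, the channel is $\mathcal N_{\mathbb C}(0,\mathbf C_\delta)$. With $W_\delta=\mathbf C_\delta(\mathbf C_\delta+\sigma^2I)^{-1}$, the conditional mean is [6]

$$
\hat h(y)=\mathrm E[W_\delta\mid y]\,y,\qquad p(\delta\mid y)\propto p(\delta)\det(I-W_\delta)\,e^{y^HW_\delta y/\sigma^2}. \tag{1}
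$$

Consider any GMM with weights $p(k)$, means $\mu_k$ and covariances $\mathbf C_k\succeq0$. Put $W_k=\mathbf C_k(\mathbf C_k+\sigma^2I)^{-1}$ and $b_k=(I-W_k)\mu_k$. The estimator of [1] is

$$
\hat h^{(K)}(y)=\sum_{k=1}^Kp(k\mid y)(W_ky+b_k),\qquad p(k\mid y)\propto e^{q_k(y)}, \tag{2}
$$

where $\sigma^2q_k(y)=y^HW_ky+2\operatorname{Re}b_k^Hy+\text{const}_k$. We take gradients and volumes in $\mathbb R^{2N}\cong\mathbb C^N$. Then $0\preceq W_k\preceq I$, and

$$
\hat h^{(K)}=\tfrac{\sigma^2}{2}\nabla G,\qquad G=\log\textstyle\sum_ke^{q_k}\ \text{ is convex}. \tag{3}
$$

The *worst-case relative deviation* of a GMM is

$$
D=\sup_{y\ne0}\frac{\|\hat h(y)-\hat h^{(K)}(y)\|}{\|y\|}.
$$

Its *outage* $\mathcal O(r,\varepsilon)$ is the fraction of the volume of the ball $\|y\|\le\sigma r$ on which $\|\hat h-\hat h^{(K)}\|>\varepsilon\sigma r$. By continuity, zero outage means that the deviation is at most $\varepsilon\sigma r$ on the whole ball.

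## 3. UNIFORM APPROXIMATION FOR A NARROW CLUSTER

We first state the result. We then prove the lower bound by studying the set of ties, and finally the upper bounds.

### 3.1. Main Result

Let $e(\omega)$ be the unit steering vector with entries $N^{-1/2}e^{j\omega(m-(N-1)/2)}$, $0\le m<N$, and let $P_\omega=e(\omega)e(\omega)^H$. The spatial frequency $\delta=\omega$ is uniform on the circle, and

$$
\mathbf C_\omega=\beta P_\omega+\tau I,\qquad \beta>0,\ \tau\ge0. \tag{4}
$$

For $\tau>0$, the channel density is smooth and vanishes at infinity, as assumed in [1, 2]. The filters are

$$
W_\omega=\alpha I+\rho P_\omega,\qquad \alpha=\frac{\tau}{\tau+\sigma^2},\qquad \rho=\frac{\beta+\tau}{\beta+\tau+\sigma^2}-\alpha\in(0,1).
$$

The *gridded GMM* has equal weights, zero means and covariances $\mathbf C_{2\pi k/K}$.

**Theorem 1.** *In model (4), let $N\ge6$, $\varepsilon,\gamma>0$ and $\rho\ge2\varepsilon+\gamma$. There are $c,C>0$, depending only on $N,\varepsilon,\gamma$, such that for all $K\ge1$ and $r>0$:*

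*(a) If $r\ge CK\log(2K)$, every GMM with $K$ components has*
$$\mathcal O(r,\varepsilon)\ge\frac{c}{K^2\log(2K)}.$$

*(b) If $r\ge K\log(2K)$, the gridded GMM has $\mathcal O(r,\varepsilon)\le C/K^2$.*

*(c) For $\|y\|\le\sigma r$, the gridded GMM satisfies*
$$\|\hat h(y)-\hat h^{(K)}(y)\|\le\frac{2\pi N(1+2r)}{K}\|y\|.$$

**Corollary 1.** *In model (4) with $N\ge6$, the minimum of $D$ over GMMs with at most $K$ components equals $\rho/2$ for every $K\ge1$. Under the assumptions of Theorem 1 and for $r\ge2$, the least $K$ that permits zero outage satisfies, with adjusted constants,*
$$c\,r/\log r\le K\le C\,r .$$

*Proof.* One zero-mean isotropic Gaussian realizes the filter $(\alpha+\rho/2)I$. Since $0\preceq\mathrm E[P_\omega\mid y]\preceq I$, it has $D\le\rho/2$. Part (a) gives $D\ge\varepsilon$ for every GMM and every $\varepsilon<\rho/2$. The second claim follows from (a) and (c). ∎

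The radius is measured in units of $\sigma$. If $\beta$ is fixed and $\tau\le\sigma^2$, then $\rho$ stays bounded below as $\sigma\to0$. On a ball of fixed size and for small fixed $\varepsilon$, the required $K$ therefore grows like $\sqrt{\mathrm{SNR}}$, up to a logarithm, where $\mathrm{SNR}=1/\sigma^2$.

For the proofs in this section, rescale so that $\sigma=1$. Write

$$
p_x(\omega)=e(\omega)^Hx,\qquad Q_\omega(x)=|p_x(\omega)|^2,\qquad F(x)=\max_\omega Q_\omega(x).
$$

We have $\|P_\omega'\|\le N$ and $\|P''_\omega\|\le N^2$. Let $\|x\|\le2$ and $\lambda\ge1/2$. Integrating over an interval of length $1/\lambda$ about a maximizer gives $\int e^{\rho\lambda^2Q_\omega(x)}d\omega\ge c\lambda^{-1}e^{\rho\lambda^2F(x)}$. Hence

$$
\Pr[\,Q_\omega(x)\le F(x)-\eta\mid y=\lambda x\,]\le C\lambda e^{-\rho\lambda^2\eta}. \tag{5}
$$

### 3.2. The Set of Ties

Hermite interpolation and $N\ge6$ give the following fact, which we use repeatedly: at two distinct frequencies, the values of $p_x,p_x',p_x''$ are six linearly independent functionals of $x$.

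Let $\omega_1^\circ=0$ and $\omega_2^\circ=2\pi/N$. The vectors $e_i=e(\omega_i^\circ)$ are orthonormal. Put

$$
x^\circ=(e_1+je_2)/\sqrt2,\qquad \nu=(e_1-je_2)/\sqrt2 .
$$

Inner products of steering vectors are real, so

$$
2Q_\omega(x^\circ)=1-\operatorname{dist}\big(e(\omega),\operatorname{span}\{e_1,e_2\}\big)^2 .
$$

This span contains no third steering vector and neither of the vectors $e'(\omega_i^\circ)$. Thus $Q_\omega(x^\circ)$ has exactly two global maximizers, $\omega_1^\circ$ and $\omega_2^\circ$, and both are nondegenerate. Moreover,

$$
\operatorname{Re}\nu^H(P_{\omega_1^\circ}-P_{\omega_2^\circ})x^\circ=1. \tag{6}
$$

Set $\kappa=\gamma/24$. Choose small disjoint intervals $I_i$ about $\omega_i^\circ$ on which $\|P_\omega-P_{\omega_i^\circ}\|\le\kappa$. Then choose a ball $U$ about $x^\circ$, of radius at most $\kappa$, such that for $x\in U$:

- $Q_\omega(x)$ has exactly one critical point $\omega_i(x)$ in $I_i$. It depends smoothly on $x$ and gives the maximum $F_i(x)>0$ over $I_i$.
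- Outside $I_1\cup I_2$, we have $Q_\omega(x)\le\min(F_1,F_2)-c_0$ for a fixed $c_0>0$.
- $\partial_\nu(F_1-F_2)\ge1$. By (6), this derivative equals 2 at $x^\circ$.

The set of ties $M=\{x\in U:F_1(x)=F_2(x)\}$ is a smooth hypersurface transversal to $\nu$.

For $\xi=(\omega_1,\omega_2,\zeta_1,\zeta_2,\varphi)\in\mathbb R^5$ with $\omega_i\in I_i$, let $S_\xi$ be the complex subspace of dimension $N-3$ defined by

$$
p_x'(\omega_i)=j\zeta_i\,p_x(\omega_i)\quad(i=1,2),\qquad p_x(\omega_2)=e^{j\varphi}p_x(\omega_1). \tag{7}
$$

These equations say that both $\omega_i$ are critical points of equal height. So $S_\xi\cap U\subset M$, and each $x\in M$ near $x^\circ$ determines its $\xi$ smoothly.

Choose linear isomorphisms $T_\xi:\mathbb C^{N-3}\to S_\xi$ that depend smoothly on $\xi$. Then $(\xi,w)\mapsto T_\xi w$ is a chart of $M$ near $x^\circ$. Let $M_0\subset M$ be the image of a small compact product of a box $\Xi$ and a ball $\mathcal B$. We write "area" for Lebesgue measure in this chart.

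Consider polynomials $L(x)=x^HBx+2\operatorname{Re}b^Hx+b_0$ with $B$ Hermitian and $b_0$ real, normed by $\|L\|=\|B\|+\|b\|+|b_0|$. The next lemma says that no such quadric follows much of $M_0$.

**Lemma 1.** *For each $c_1>0$ there is $C$ such that, whenever $\|L\|=1$ and $0<\eta\le1/2$,*
$$
\operatorname{area}\{x\in M_0:|L(x)|\le\eta,\ \|\nabla L(x)\|\ge c_1\}\le C\eta\log(1/\eta).
$$

*Proof.* **Step 1: one subspace.** A polynomial of this form on $\mathbb C^{N-3}$ with norm 1 satisfies $\operatorname{vol}\{w\in\mathcal B:|L(w)|\le\eta\}\le C\eta$. There are three cases.

- If $\|B\|$ is bounded below, restrict to complex lines parallel to a dominant eigenvector. On each line $L=\pm\|B\|\,|z-z_0|^2+\text{const}$, so the set is a disc or annulus of area at most $2\pi\eta/\|B\|$.
- If $\|b\|$ is bounded below and $\|B\|$ is much smaller, the derivative along $b$ is bounded below on $\mathcal B$.
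- If both are sufficiently small, then $|L|\ge1/2$ on $\mathcal B$.

Put $n_L(\xi)=\|L\circ T_\xi\|$. By scaling, the fibre over $\xi$ contributes at most $C\min\{1,\eta/n_L(\xi)\}$ to the area.

**Step 2: localization.** Call $(L,\xi)$ admissible if $\|L\|=1$, $\xi\in\Xi$, and $\|\nabla L\|\ge c_1$ somewhere on $T_\xi\mathcal B$. Only admissible fibres contribute, and the admissible pairs form a compact set. We claim that each admissible $(L^*,\xi^*)$ has a neighbourhood $\mathcal L\times V$ on which

$$
\operatorname{vol}\{\xi\in V:n_L(\xi)\le u\}\le Cu\qquad(L\in\mathcal L,\ u>0). \tag{8}
$$

This implies $\int_V\min\{1,\eta/n_L\}\,d\xi\le C\eta\log(1/\eta)$, and a finite cover proves the lemma.

If $n_{L^*}(\xi^*)>0$, then (8) is immediate. Next, suppose that some real coefficient of $L^*\circ T_\xi$ has a nonzero partial derivative in $\xi$ at $\xi^*$. That derivative stays bounded away from zero nearby, and (8) follows by Fubini. In the remaining case, $L^*\circ T_\xi$ vanishes at $\xi^*$ together with its first derivatives in $\xi$.

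**Step 3: the tangential case.** Put $\Delta_i=\omega_i-\omega_i^*$ and

$$
p_1(\omega)=e^{-j\zeta_1^*(\omega-\omega_1^*)}p_x(\omega),\qquad p_2(\omega)=e^{-j\varphi^*-j\zeta_2^*(\omega-\omega_2^*)}p_x(\omega).
$$

Then (7) becomes $p_i'(\omega_i)=j\tilde\zeta_ip_i(\omega_i)$ and $p_2(\omega_2)=e^{j\tilde\varphi}p_1(\omega_1)$. Here $\tilde\zeta_i=\zeta_i-\zeta_i^*$ and $\tilde\varphi=\varphi-\varphi^*+\zeta_1^*\Delta_1-\zeta_2^*\Delta_2$, an affine change of parameters. The six functionals

$$
\ell_i=p_i'(\omega_i^*),\quad Y_i=p_i''(\omega_i^*)\quad(i=1,2),\qquad X=p_1(\omega_1^*),\qquad \ell_3=p_2(\omega_2^*)-X
$$

are independent. Complete them to coordinates $(\ell,w)$ on $\mathbb C^N$, with $w=(X,Y_1,Y_2,\dots)$.

Near $\xi^*$, the subspace $S_\xi$ is a graph over $w$. We use this graph as $T_\xi$, which changes $n_L$ by a bounded factor and preserves the vanishing just assumed. Taylor expansion gives, to first order in the parameters,

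$$
\ell_i=-\Delta_iY_i+j\tilde\zeta_iX\quad(i=1,2),\qquad \ell_3=j\tilde\varphi X. \tag{9}
$$

On the plane $\tilde\zeta_1=\tilde\zeta_2=\tilde\varphi=0$, the next order gives

$$
\ell_3=\tfrac12(\Delta_2^2Y_2-\Delta_1^2Y_1)+O(|\Delta|^3\|w\|). \tag{10}
$$

Since $L^*$ vanishes on $\{\ell=0\}$, it has the form

$$
L^*=2\operatorname{Re}\sum_{i=1}^3\overline{m_i(w)}\,\ell_i+\ell^HH\ell
$$

with complex-affine functions $m_i$. By (9), the vanishing derivatives in $\tilde\zeta_1,\tilde\zeta_2,\tilde\varphi$ give $\operatorname{Re}(jX\overline{m_i})\equiv0$. Hence $m_i/X$ is holomorphic and real, so $m_i=a_iX$ with real constants $a_i$. The derivatives in $\Delta_1,\Delta_2$ then force $a_1=a_2=0$. Admissibility forces $a_3\ne0$, since otherwise $\nabla L^*$ would vanish on $S_{\xi^*}$.

Let $f_L(\xi)$ be the real part of the coefficient of $\bar XY_2$ in $L\circ T_\xi$, minus that of $\bar XY_1$. Then $|f_L|\le Cn_L$. On the plane above, $\ell^HH\ell$ contributes only products of $Y_1,Y_2$ and their conjugates at second order. So (10) yields

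$$
f_{L^*}=\tfrac{a_3}{2}(\Delta_1^2+\Delta_2^2)+O(|\Delta|^3).
$$

For $(L,\xi)$ near $(L^*,\xi^*)$, the Hessian of $\operatorname{sign}(a_3)f_L$ in $(\Delta_1,\Delta_2)$ is therefore at least $cI$.

Take polar coordinates about the minimizer of such a function on a square. Its radial derivative is at least $c$ times the radius, so $\{|f_L|\le u\}$ has planar measure at most $4\pi u/c$. Integrating over the other three parameters proves (8). ∎

### 3.3. Proof of the Lower Bound

Put

$$
\lambda=\frac{r}{1+\kappa},\qquad t=\frac{c_2}{K^2\log(2K)},
$$

with $c_2$ small. The set $\lambda U$ lies in the ball of radius $r$. For any $A$, taking $C$ in (a) large enough in terms of $A$ and $c_2$ ensures $\lambda\ge2K$ and $\lambda^2t\ge A\log\lambda$. Indeed, if $\lambda=vK\log(2K)$ with $v\ge1$, then $\lambda^2t=c_2v^2\log(2K)$ and $\log\lambda\le\log v+2\log(2K)$.

Fix a GMM. Call $x\in M_0$ *served* if there are $s_+\in[t,2t]$ and $s_-\in[-2t,-t]$ such that the deviation is at most $\varepsilon r$ at both points $y_\pm=\lambda(x+s_\pm\nu)$. We show that a served point lies close to one of the quadrics $q_k=q_l$.

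At $x+s_+\nu$ we have $F_1-F_2\ge t$. By (5), for large $A$ the posterior given $y_+$ has mass at most $\kappa$ outside $I_1$. The same holds for $y_-$ and $I_2$. With (6), this gives

$$
\lambda^{-1}\operatorname{Re}\nu^H\big(\hat h(y_+)-\hat h(y_-)\big)\ge\rho(1-6\kappa)\ge\rho-\gamma/4 .
$$

Let $g(s)=\lambda^{-2}G(\lambda(x+s\nu))$. By (3),

$$
g'(s_+)-g'(s_-)\ge2\big(\rho-\gamma/4-2\varepsilon(1+\kappa)\big)\ge\gamma .
$$

Convexity then yields

$$
g(3t)-g(2t)-g(-2t)+g(-3t)\ge\gamma t. \tag{11}
$$

Define $g_k$ from $q_k$ in the same way. Then $0\le g-\max_kg_k\le\lambda^{-2}\log K$. So for $A\ge4/\gamma$, the function $\max_kg_k$ satisfies (11) with $\gamma t/2$ on the right.

Let $k$ attain the maximum at $3t$ and let $l$ attain it at $-3t$. By convexity of $g_k$ and $g_l$, we get $g_k'(3t)-g_l'(-3t)\ge\gamma/2$. All second derivatives $g_k''$ lie in $[0,2]$, so

$$
g_k'(0)-g_l'(0)\ge\gamma/2-12t\ge\gamma/4 .
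$$

Also, $g_k-g_l$ has a zero in $[-3t,3t]$.

Consider $L(z)=\lambda^{-2}(q_k-q_l)(\lambda z)$. Its quadratic part has norm at most 1, it has a zero within $3t$ of $x$, and $\|\nabla L(x)\|\ge\gamma/4$. The first two properties give $\|L\|\le C(1+\|\nabla L(x)\|)$. Consequently,

$$
|L(x)|\le Ct\|L\|,\qquad \|\nabla L(x)\|\ge c_1\|L\|,
$$

with constants independent of the GMM and of $c_2$.

There are at most $K^2$ such polynomials. By Lemma 1, the served points have area at most

$$
CK^2t\log(1/t)\le C'c_2\log(1/c_2)\le\tfrac12\operatorname{area}(M_0)
$$

once $c_2$ is small. For every other $x\in M_0$, one of the two segments of length $t$ lies entirely in outage. The map $(x,s)\mapsto x+s\nu$ is a diffeomorphism near $M_0\times\{0\}$. Hence the outage set has volume at least $ct\lambda^{2N}$, which proves (a). ∎

### 3.4. Proof of the Upper Bounds

*Part (c).* Let $\psi(\omega)=\rho Q_\omega(y)$ and $Z=\int e^\psi$. Integration by parts gives

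$$
\int\psi'^2e^\psi=-\int\psi''e^\psi\le N^2r^2Z .
$$

By Cauchy–Schwarz, $\int|(e^\psi)'|\le NrZ$, and so $\int\|(e^\psi P_\omega)'\|\le N(r+1)Z$. A Riemann sum on the grid errs by at most $2\pi/K$ times the total variation. The ratio of the Riemann sums of $e^\psi P_\omega$ and $e^\psi$ has norm at most 1. It therefore differs from $\mathrm E[P_\omega\mid y]$ by at most $2\pi N(2r+1)/K$, which proves (c).

*Part (b).* Write $y=rx$ with $\|x\|\le1$. Put $\eta=A/K^2$ and $v=r/K\ge\log(2K)$. Some grid point has $Q_\omega(x)\ge F(x)-N^2\pi^2/(2K^2)$. Together with (5), this shows that the true and gridded posteriors both give the set $\{Q_\omega(x)\le F(x)-\eta\}$ mass at most

$$
C(1+v)\exp\big(v-\rho v^2(A-N^2\pi^2/2)\big).
$$

For a large constant $A$, this is at most $\varepsilon/4$. Outage then requires two frequencies $\omega,\omega'$ outside that set with $\|(P_\omega-P_{\omega'})x\|>\varepsilon/2$.

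In that case, some signed real coordinate vector $z$ has $\operatorname{Re}z^H(P_\omega-P_{\omega'})x\ge\varepsilon':=\varepsilon/\sqrt{8N}$. With $u=2\eta/\varepsilon'$, convexity of $Q_\omega$ and $Q_{\omega'}$ gives

$$
F(x+uz)+F(x-uz)-2F(x)\ge2u\varepsilon'-2\eta=2\eta .
$$

We may assume $u\le1$, since (b) is trivial for bounded $K$. The function $F$ is convex, and Lipschitz on the ball of radius 2. So the left side is nonnegative, and its integral along any chord of the unit ball parallel to $z$ is at most $Cu^2$. Markov's inequality and a union bound over $z$ give $\mathcal O\le Cu^2/\eta\le C'/K^2$. ∎

## 4. A CLUSTER WITH ANGULAR SPREAD

We now turn to the Laplacian cluster model used in [1], with a fixed spread.

### 4.1. Channel Model and Result

Let $a(\theta)$ have entries $e^{j\pi m\sin\theta}$, $0\le m<N$. Let $\delta$ be uniform on $\Theta=[-\pi/3,\pi/3]$, and set

$$
\mathbf C_\delta=\int_{\mathbb R}\frac{e^{-|\theta-\delta|/s}}{2s}\,a(\theta)a(\theta)^H\,d\theta,\qquad 0<s\le1. \tag{12}
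$$

These matrices are positive definite, smooth in $\delta$, and have trace $N$.

**Theorem 2.** *In model (12), suppose that*
$$
d:=\max\Big\{s\sigma^2,\ \frac{5e^{-\pi/(6s)}}{s\sigma^2}\Big\}<\frac13,\qquad 0<\varepsilon<\frac{1-3d}{2}.
$$
*There is $N_0=N_0(s,\sigma,\varepsilon)$ such that, for $N\ge N_0$, every finite GMM satisfies*
$$
\limsup_{\|y\|\to\infty}\frac{\|\hat h(y)-\hat h^{(K)}(y)\|}{\|y\|}>\varepsilon .
$$
*The single Gaussian $\mathcal N_{\mathbb C}(0,\sigma^2I)$ has $D\le1/2$.*

A standard deviation of $2^\circ$ corresponds to $s\approx0.0247$. Between 10 and 40 dB this gives $d\le0.0025$. For large arrays, no GMM then achieves $D\le0.49$, while the estimate $y/2$ achieves $D\le0.5$.

### 4.2. Proof

The last claim follows from $0\preceq W_\delta\preceq I$. For the lower bound, redefine $Q_\delta(x)=x^HW_\delta x$ and $F=\max_{\delta\in\Theta}Q_\delta$. Primes denote derivatives in $\delta$.

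**Step 1: approximate eigenvectors.** This is a variant of standard Toeplitz asymptotics [10]. Let $\tilde g$ be the $2\pi$-periodization of the Laplace density. For $|\theta|<\pi/2$ put

$$
\Phi_\delta(\theta)=\frac{2\big(\tilde g(\theta-\delta)+\tilde g(\pi-\theta-\delta)\big)}{\cos\theta},\qquad w_\delta=\frac{\Phi_\delta}{\Phi_\delta+\sigma^2},\qquad v(\theta)=\frac{a(\theta)}{\sqrt N}.
$$

Then $\mathbf C_\delta=\mathbf T[\Phi_\delta]$, where $\mathbf T[f]=\frac1{2\pi}\int faa^H\,d\omega$ and $\omega=\pi\sin\theta$. Fix $\theta$ and let $\delta_N\to\delta$ as $N\to\infty$. We claim that

$$
\|(W_{\delta_N}-w_\delta(\theta))v(\theta)\|\to0,\qquad \|(W'_{\delta_N}-w'_\delta(\theta))v(\theta)\|\to0, \tag{13}
$$

the latter for $\theta\ne\delta$.

To see this, split $f=\Phi_{\delta_N}-\Phi_\delta(\theta)$ into three parts.

- Near $\theta$, it is uniformly small, and $\|\mathbf T[f]\|\le\sup|f|$.
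- Near $\pm\pi/2$, it has small $L^1(d\omega)$ norm, since $|f|\le C/\cos(\cdot)$. There $\|a\|\,|a^Hv(\theta)|=O(1)$.
- Elsewhere it is bounded and $|a^Hv(\theta)|=O(N^{-1/2})$. By Bessel's inequality, this part contributes $O(N^{-1/2})$.

Thus $z_N:=(\mathbf C_{\delta_N}-\Phi_\delta(\theta))v(\theta)\to0$. The same argument applies to $\mathbf C'$ and $\Phi'$ when $\theta\ne\delta$.

With $R=(\mathbf C_{\delta_N}+\sigma^2I)^{-1}$, we have $Rv=(v-Rz_N)/(\Phi_\delta(\theta)+\sigma^2)$. Also, $-\mathbf C/s\preceq\mathbf C'\preceq\mathbf C/s$ gives $\|R\mathbf C'R\|\le1/(s\sigma^2)$. Now (13) follows from $W=I-\sigma^2R$ and $W'=\sigma^2R\mathbf C'R$.

**Step 2: ties with a large jump.** Let $\theta_1=-\pi/6$, $\theta_2=\pi/6$ and $v_i=v(\theta_i)$. We have $\Phi_{\theta_i}(\theta_i)\ge1/s$, so $w_{\theta_i}(\theta_i)\ge1-d$. If $|\delta-\theta_i|\ge\pi/6$, then

$$
\Phi_\delta(\theta_i)\le\frac{8}{\sqrt3}\,\frac{e^{-\pi/(6s)}}{s(1-e^{-2\pi/s})}<d\sigma^2 .
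$$

So there are disjoint compact intervals $J_i\ni\theta_i$ in the interior of $\Theta$ with $w_\delta(\theta_i)\le d$ for $\delta\notin J_i$.

Consider $x=c_1v_1+c_2v_2+z$, where $c_i\ge0$, $c_1+c_2=1$, and $z$ ranges over a small ball in the real hyperplane orthogonal to $v_2-v_1$. Put $E=c_1^2+c_2^2\ge1/2$. By (13) and compactness of $\Theta$, the following relations hold up to errors that are uniformly small for large $N$ and small $z$.

We have $\|x\|^2=E$ and $Q_\delta(x)=c_1^2w_\delta(\theta_1)+c_2^2w_\delta(\theta_2)$. Hence $F(x)\ge(1-d)E/2$, whereas $Q_\delta(x)\le dE$ outside $J_1\cup J_2$. Since $d<1/3$, all maximizers lie in $J_1\cup J_2$. They lie in $J_1$ when $c_1=1$ and in $J_2$ when $c_2=1$.

For each $z$, some $x$ therefore has maximizers $\delta_1\in J_1$ and $\delta_2\in J_2$. At such a point,

$$
\begin{aligned}
\operatorname{Re}(c_1v_1-c_2v_2)^H(W_{\delta_1}-W_{\delta_2})x&=2F(x)-2c_2^2w_{\delta_1}(\theta_2)-2c_1^2w_{\delta_2}(\theta_1)\\&\ge(1-3d)E .
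\end{aligned}
$$

Absorbing the errors in the strict inequality $2\varepsilon<1-3d$, we obtain

$$
\|(W_{\delta_1}-W_{\delta_2})x\|>2\varepsilon\|x\|. \tag{14}
$$

The set $M$ of these ties projects onto a ball in a hyperplane. It thus has positive $(2N-1)$-dimensional Hausdorff measure.

**Step 3: a rank bound.** For large $N$, all $\delta_i\in J_i$ and all real $(a_0,a_1,a_2)\ne0$,

$$
\operatorname{rank}\big(a_0(W_{\delta_1}-W_{\delta_2})+a_1W'_{\delta_1}+a_2W'_{\delta_2}\big)\ge5. \tag{15}
$$

Otherwise, take counterexamples with $N\to\infty$, normalize the coefficients, and pass to convergent parameters. Consider the limit function $a_0(w_{\delta_1}-w_{\delta_2})+a_1w'_{\delta_1}+a_2w'_{\delta_2}$. It jumps at $\delta_i$ if $a_i\neq0$, and it has a kink at $\delta_1$ if $a_1=a_2=0$. So it is nonzero at five angles other than $\delta_1,\delta_2$. The corresponding vectors $v(\theta)$ are asymptotically orthonormal. By (13), the compression of the matrix to them tends to a nonsingular diagonal matrix, a contradiction.

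**Step 4: a quadric meets $M$ in a null set.** Let $B\ne0$ be Hermitian. Away from the null set $\ker B$, the quadric $x^HBx=0$ is a smooth hypersurface. By Rademacher's theorem, $F$ is differentiable along it almost everywhere.

At such a point $x\in M$, both $Q_{\delta_i}$ touch $F$ from below, so their tangential gradients agree. By (14), there is then a real $u\ne0$ such that $x$ lies in the kernel of

$$
A(\delta_1,\delta_2,u)=u(W_{\delta_1}-W_{\delta_2})-B .
$$

Parameters with $\operatorname{rank}A\ge3$ contribute a set of dimension at most $3+2(N-3)=2N-3$.

Parameters with $\operatorname{rank}A\le2$ are isolated, hence countable. Indeed, at an accumulation point the difference quotients of $A$ would have rank at most 4, and a subsequential limit would violate (15). Each nonzero matrix among them has a kernel of real dimension at most $2N-2$.

If $A=0$, then $x$ satisfies both $x^H(W_{\delta_1}-W_{\delta_2})x=0$ and $x^HW'_{\delta_1}x=0$, because $\delta_1$ is an interior maximizer. These equations define a set of codimension two wherever their gradients are independent. By (15), the gradients are dependent only on a set of dimension at most $1+2(N-5)$. All these sets are null.

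**Step 5: conclusion.** Given a GMM, Step 4 provides $x\in M$ with $x^H(W_k-W_l)x\ne0$ whenever $W_k\ne W_l$. By (2), there is a single matrix $W$ such that $\hat h^{(K)}(\lambda z)/\lambda\to Wz$ as $\lambda\to\infty$, for all $z$ near $x$.

The posterior in (1) given $\lambda z$ concentrates on the maximizers of $Q_\delta(z)$. Hence $\hat h(\lambda z)/\lambda\to\nabla F(z)/2$ wherever $F$ is differentiable. If the limsup in the theorem were at most $\varepsilon$, we would have $\|\nabla F(z)/2-Wz\|\le\varepsilon\|z\|$ at all such $z$ near $x$.

The subdifferential of a finite convex function at $x$ is the convex hull of the limits of its gradients at nearby points [11, Theorem 25.6]. For $F$, it contains both vectors $2W_{\delta_i}x$. So $\|W_{\delta_i}x-Wx\|\le\varepsilon\|x\|$ for $i=1,2$, which contradicts (14). ∎

## 5. OUTLOOK

The restriction to bounded observations in [2] cannot be removed for the one-cluster channels studied here, however the GMM is fitted. The observations responsible resemble two equally strong paths. They are improbable under the one-cluster model itself, so the floor is compatible with the good average performance reported in [1].

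Three questions remain open. Theorem 1 leaves a logarithmic gap. The threshold $N_0$ in Theorem 2 is not explicit, so we do not claim that it covers the 128 antennas simulated in [1]. Finally, the growth of $K$ with the radius is undetermined for Laplacian clusters and for several clusters.
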